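# A Short Proof of the Existence of Universal Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkholz, Laha, Mukherjee and Gotovos showed that pruning a random ReLU network can produce features from which a linear layer recovers a whole family of polynomials. We give a short, self-contained proof of their main theorem, for the same architectures, depths and initializations. One potential function replaces both Lueker's subset sum theorem and the extensions of it that they need. A rescaling makes all signals nonnegative and lets a single statement cover both nonlinear parts of the network. The printed width bounds tend to zero with the depth and are false for very deep networks, because they omit the neurons that carry signals between layers. We restore this term and otherwise match or improve the bounds, up to absolute constants.

## 1 Introduction

Large neural networks are expensive to train, although small parts of them often suffice for a task (Frankle & Carbin, 2019). Some of these lottery tickets (LTs) work at their initial weights (Ramanujan et al., 2020), and some transfer between tasks (Morcos et al., 2019).

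Burkholz et al. (2022), cited below as BLMG, combined the two properties. Their main result, Theorem 5, finds in a random network one untrained subnetwork that serves a whole family of polynomials. The proof starts from Lueker's theorem and extends it to several ranges and distributions. It then approximates a logarithm and an exponential separately, and propagates two kinds of error through the network. We show that much less is needed.

**Contributions.**

- We prove the subset sum theorem by showing that the ratio of uncovered to covered length contracts in expectation. The argument also yields nonnegative partial sums, which pass through ReLUs unchanged.
- We normalize the logarithm and the exponential to convex, decreasing, 1-Lipschitz functions on $[0,1]$. One theorem then treats both, and no subset sum has a target outside $[-1,1]$. This also removes the degree factor from the width of the fully connected layers.
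- We treat univariate blocks of depth two by error feedback, so that no knot has to be matched precisely.
- We identify a necessary correction to the statement for very deep networks.

The existence proof uses no outside result beyond Taylor's formula and elementary probability.

**Related work.** Malach et al. (2020) proved the first existence theorem for untrained tickets. Orseau et al. (2020) obtained logarithmic overparameterization for hyperbolically distributed weights. Pensia et al. (2020) obtained it for uniform weights by writing each target weight as a subset sum, and we use their construction. Fischer & Burkholz (2021) added biases, and Burkholz (2022) reduced the depth.

The covered sets in our Lemma 1 and their expected growth go back to Lueker (1998), who combines a nonlinear transformation with Azuma's inequality. The simplest earlier proof we know is by da Cunha et al. (2023), recently adapted to discrete weights by Kumar & Natale (2026). It has two phases and uses stopping times, stochastic domination and Hoeffding's inequality. Our potential makes these steps unnecessary.

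From BLMG we take the architecture, the factorization through a logarithm and an exponential, the three-layer construction of a hinge, and paths with bounded weight products. Our Lemma 2 is a variant of their Lemma 1. Error feedback is the principle of $\Sigma\Delta$ quantization (Daubechies & DeVore, 2003), which Güntürk & Li (2021) applied to one-bit networks.

### 1.1 Notation

Let $\phi(x)=\max(x,0)$. A *block* of depth $L\ge2$ is a fully connected network with layers $0,\dots,L$. Its hidden layers $1,\dots,L-1$ use $\phi$, and its output layer uses $\phi$ or the identity. Its *width* is the size of its smallest hidden layer.

A *subnetwork* is obtained by setting some weights and biases to zero. In our constructions, every parameter that is not explicitly kept is set to zero. We write $|E|$ for the length of a set $E\subset\mathbb R$, and $C$ for a sufficiently large absolute constant.

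## 2 Universal tickets and their mother networks

### 2.1 Defining the task

Fix $q,t\ge1$ and a family $\mathcal B$ of $k$ monomials on $[0,1]^d$,
$$
b_j(x)=\prod_{i=1}^d\Big(\frac{1+x_i}{2}\Big)^{r_{ji}},\qquad 0\le r_{ji}\le q,\qquad \sum_i r_{ji}\le t .
$$
Write $b=(b_1,\dots,b_k)$. Let $\mathcal F(\mathcal B)$ consist of the maps $Ab+a$ with $A\in[-1,1]^{m\times k}$ and $a\in[-1,1]^m$.

**Definition 1 (Strong universality, after BLMG).** A map $F:[0,1]^d\to\mathbb R^k$ is *strongly universal* for $\mathcal F(\mathcal B)$ up to error $\epsilon$ if every $f\in\mathcal F(\mathcal B)$ admits an affine map $T$ with $\sup_x\|T(F(x))-f(x)\|_1\le\epsilon$.

**Definition 2 (Mother network).** The mother network is a composition of three blocks:

1. a *logarithm block* $\mathbb R\to\mathbb R$, applied to each of the $d$ inputs;
2. a *linear block* $\mathbb R^d\to\mathbb R^k$;
3. an *exponential block* $\mathbb R\to\mathbb R$, applied to each of the $k$ results.

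The first and third blocks are convolutional with kernel size one, so all coordinates share their parameters and masks.

### 2.2 How narrow can a mother network be?

With all other parameters fixed, the width that BLMG require of a block is $O(\log L/L)$. For large $L$ this allows a logarithm block of width one. With probability $1-(3/4)^{L-2}$, one of its layers $2,\dots,L-1$ then has a negative weight and a negative bias. That layer outputs zero under every mask. All subnetworks are therefore constant, and none recovers $(1+x_1)/2$ with error below $1/4$.

The linear block also needs room. Suppose a hidden layer has fewer than $d$ neurons. By the Borsuk–Ulam theorem, it takes the same value at two opposite boundary points of the cube. One of the functions $(1+x_i)/2$ differs by $1/2$ between these points.

So the printed statement needs a correction at large depth. We say that a block *has room for paths* if its width is at least
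$$
C\log(L/\delta)\quad\text{(convolutional blocks)},\qquad C\big(d+k+\log(L/\delta)\big)\quad\text{(linear block)},
$$
where $\delta$ is the allowed failure probability. This accounts for the neurons that the original proof sets aside for paths (BLMG, Appendix B) but leaves out of its final bounds.

## 3 Existence of universal tickets

**Polynomials.** We factor the monomials as
$$
b_j(x)=t\,g\Big(\sum_i R_{ji}\,h(x_i)\Big),\qquad h(x)=\log\frac2{1+x},\quad R_{ji}=\frac{r_{ji}}t,\quad g(y)=\frac{e^{-ty}}t. \tag{1}
$$
Both $h$ and $g$ map $[0,1]$ into itself and are convex, decreasing and 1-Lipschitz there. The matrix $R$ is nonnegative, with row sums at most one. The outer factor $t$ is left to the trained affine map.

### 3.1 Existence of tickets in blocks of any depth

**Definition 3 (Initialization, after BLMG).** All parameters are independent. Given scales $\sigma_l>0$, a weight in layer $l$ of the mother network is $\sigma_l/2$ times a $U[-2,2]$ or $\mathcal N(0,4)$ variable. A bias is $\prod_{i\le l}(\sigma_i/2)$ times a $U[-1,1]$ or $\mathcal N(0,1)$ variable.

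Since $\phi$ is positively homogeneous, the scales just multiply layer $l$ of every subnetwork by $\prod_{i\le l}(\sigma_i/2)$. This does not affect universality, so we take $\sigma_l=2$ from now on. Apart from independence, we use only the following property.

> **(D)** Each weight has density at least $1/9$ on $[-2,2]$, and each bias has density at least $1/9$ on $[-1,1]$.

Two lemmas supply the tools. Both are proved in Appendix A.

**Lemma 1 (Subset sums).** *Let $c>0$ and $\eta\in(0,1)$. Let $X_1,\dots,X_s$ be independent, with $\mathbb P(X_i\in E)\ge c|E|$ for all Borel sets $E\subset[-1,1]$. With probability at least $1-4\eta^{-2}e^{-cs/2}$, every $z\in[0,1]$ admits a set $S$ such that*
$$
\Big|z-\sum_{i\in S}X_i\Big|\le\eta\qquad\text{and}\qquad\sum_{i\in S,\ i\le j}X_i\ge0\quad\text{for all }j.
$$

A *path* of an input or output neuron consists of that neuron and one neuron from each hidden layer, linked consecutively. The *gain* of a neuron on the path is the product of the weights between it and the input or output neuron.

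**Lemma 2 (Paths).** *Choose $p$ input or output neurons of a block, and reserve at least $p+n$ neurons in every hidden layer. With probability at least $1-pLe^{-n/18}$, the chosen neurons have disjoint paths through reserved neurons with all gains in $[1,2]$. The paths are found by inspecting only weights among reserved, input and output neurons.*

We first apply these tools to the middle factor of (1).

**Theorem 3 (Linear LTs).** *Let $R\in[0,1]^{k\times d}$, $\tau,\delta\in(0,1)$ and $\Lambda=\log(dkL/(\tau\delta))$. Suppose a block $\mathbb R^d\to\mathbb R^k$ of depth $L$ has width at least*
$$
C\min\Big\{d\Lambda,\ \frac{d\Lambda}{L-1}+d+k+\log\frac L\delta\Big\}.
$$
*With probability at least $1-\delta$, it has a subnetwork that computes $u\mapsto\hat Ru$ for all $u\ge0$, where $\hat R_{ji}\ge0$ and $|\hat R_{ji}-R_{ji}|\le\tau/d$.*

*Proof idea.* Each entry of $\hat R$ is a subset sum. Its terms may lie in different layers, because a path can collect them as long as the running sum is nonnegative. The proof is in Appendix B.1.

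The next theorem covers both $h$ and $g$.

**Theorem 4 (Univariate LTs).** *Let $f:[0,1]\to[0,1]$ be twice continuously differentiable with $-1\le f'\le0\le f''\le\kappa$, where $\kappa\ge1$. Let $0<\tau\le1/(1600\kappa)$ and $\delta\in(0,1)$. Put $N=\lceil\sqrt{\kappa/\tau}\,\rceil$ and $\Lambda=\log(L/(\tau\delta))$. Suppose a block $\mathbb R\to\mathbb R$ of depth $L$ has width at least*
$$
\frac{C\Lambda}{\tau}\quad(L=2),\qquad C\Big(\frac{N\Lambda}{L-2}+\log\frac L\delta\Big)\quad(L\ge3).
$$
*With probability at least $1-\delta$, it has a subnetwork $\hat f$ with $|\hat f-f|\le25\tau$ on $[0,1]$.*

*Proof idea.* The piecewise linear interpolant of $f$ is a sum of nonnegative hinges. For $L\ge3$, each hinge costs two subset sums. For $L=2$, we sweep from left to right, and in each grid cell we keep one random hinge that steers the error back towards zero. The proof is in Appendix B.2.

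### 3.2 Existence of polynomial tickets

Composing the three blocks gives the main result.

**Theorem 5 (Universal LTs).** *Let $\epsilon,\delta\in(0,1)$ and $K=tkm/\epsilon$. For a block of depth $L$, put $\Lambda=\log(LK/\delta)$ and $\Lambda_d=\log(dLK/\delta)$. Suppose that the three blocks, whose depths may differ, have at least the following widths.*

| Block | $L=2$ | $L\ge3$ |
|---|---|---|
| Logarithm | $CK\Lambda$ | $C\big(\frac{\sqrt K\,\Lambda}{L-2}+\log\frac L\delta\big)$ |
| Linear | $Cd\Lambda_d$ | $C\min\big\{d\Lambda_d,\ \frac{d\Lambda_d}{L-1}+d+k+\log\frac L\delta\big\}$ |
| Exponential | $CK\Lambda$ | $C\big(\frac{\sqrt{tK}\,\Lambda}{L-2}+\log\frac L\delta\big)$ |

*With probability at least $1-\delta$, the mother network has a subnetwork $F$ with $|tF_j-b_j|\le\epsilon/(km)$ on $[0,1]^d$ for all $j$. In particular, $F$ is strongly universal for $\mathcal F(\mathcal B)$ up to error $\epsilon$.*

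Call the logarithm, linear and exponential blocks *very deep* if their depths exceed $\sqrt K+2$, $q+1$ and $\sqrt{tK}+2$, respectively.

**Corollary 6 (Theorem 5 of BLMG).** *The same conclusion holds under the width bounds printed in BLMG, provided that any very deep block has room for paths.*

Both statements are proved in Appendix C.

## 4 Discussion

The proof is short for two reasons. A single potential controls subset sums both when little of the interval is covered and when almost all of it is. The factorization (1) keeps every signal in $[0,1]$, so that the errors of the three blocks simply add.

If no block is very deep, Corollary 6 is the printed theorem with no added hypothesis. Otherwise, Section 2.2 shows that some added hypothesis is unavoidable, and ours is the one the original construction uses. We do not claim that it is the weakest possible.

## A Tools for the existence theorems

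### A.1 Subset sums

*Proof of Lemma 1.* Define
$$
A_0=[0,\eta/2],\qquad A_i=\big(A_{i-1}\cup(A_{i-1}+X_i)\big)\cap[0,1],\qquad \Psi_i=\frac{1-|A_i|}{|A_i|}.
$$
Condition on $X_1,\dots,X_{i-1}$, and put $V=|A_{i-1}|$ and $G=|A_i|-V$. Then $0\le G\le V$, and
$$
\mathbb E\,G=\int_{[0,1]\setminus A_{i-1}}\mathbb P(X_i\in y-A_{i-1})\,dy\ \ge\ cV(1-V).
$$
Therefore
$$
\mathbb E[\Psi_{i-1}-\Psi_i]=\mathbb E\,\frac{G}{V(V+G)}\ \ge\ \frac{\mathbb E\,G}{2V^2}\ \ge\ \frac c2\,\Psi_{i-1}.
$$
Iterating gives $\mathbb E[1-|A_s|]\le\mathbb E\Psi_s\le(2/\eta)e^{-cs/2}$. By Markov's inequality, $1-|A_s|<\eta/2$ with the stated probability. In that case every $z\in[0,1]$ is within $\eta/2$ of some $y\in A_s$.

It remains to write each $y\in A_i$ as $a+\sum_{j\in S}X_j$, with $a\in A_0$, $S\subset\{1,\dots,i\}$ and nonnegative partial sums. For $i=0$ take $S=\emptyset$. If $y\in A_i\setminus A_{i-1}$, append $i$ to a representation of $y-X_i\in A_{i-1}$. The new sum $y-a$ is positive because $y\notin A_0$. ∎

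We apply the lemma only to variables of the form
$$
X=\pm\gamma\,v\,\phi(w), \tag{2}
$$
where the sign and $\gamma\in[1,4]$ are fixed, $v$ is a weight, and $w$ is another weight or a bias. By (D), $w\in[1/2,1]$ with probability at least $1/18$. Given such a $w$, we have $\gamma w\in[1/2,4]$, so $X$ has density at least $1/36$ on $[-1,1]$. Thus the lemma applies with $c=1/648$.

### A.2 Paths

*Proof of Lemma 2.* Grow the paths one after another, forwards from inputs and backwards from outputs. If the current end has gain $\gamma\in[1,2]$, extend it to an unused reserved neuron whose link has weight in $[1/\gamma,2/\gamma]$.

These links have not been inspected before, since every link inspected earlier touches a used neuron other than the current end. There are at least $n$ candidates, and by (D) each succeeds independently with probability at least $1/18$. A union bound over the fewer than $pL$ steps finishes the proof. ∎

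Call the unreserved hidden neurons *free*. Conditioning on the inspected weights leaves their biases and their incoming and outgoing weights independent, with the original laws.

We keep the links along all paths. A neuron of gain $\gamma$ on the path of an input $u\ge0$ then has value $\gamma u$. Now suppose a free neuron of value $z$ is linked with weight $v$ to a neuron of gain $\gamma'$ on an output path. We call $\gamma'vz$ its *contribution* to that output.

> **(S)** If, for every $l$, the contributions to an output from layers $1,\dots,l$ have nonnegative sum, then that output equals the sum of all its contributions.

Indeed, by induction on $l$, the pre-activation of the path neuron in layer $l+1$, multiplied by its gain, equals the sum of the contributions from layers $1,\dots,l$. It is nonnegative, so $\phi$ leaves it unchanged.

## B Existence of linear and univariate tickets

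A *group* is a set of $s=\lceil C_0\Lambda\rceil$ free neurons, and different groups are disjoint. We choose the absolute constant $C_0$ large first, and then $C$ large in terms of $C_0$.

When $p$ paths are needed, we reserve half of each hidden layer. By Lemma 2, width $C(p+\log(L/\delta))$ provides the paths with probability at least $1-\delta/2$. We condition on the inspected weights, so that all gains are fixed.

### B.1 Linear tickets

*Proof of Theorem 3.* We need one group for each input.

- If the width is at least $Cd\Lambda$, build the $d$ input paths and place all groups in the last hidden layer. They link directly to the outputs, which have gain one.
- Otherwise the second bound holds. Build all $d+k$ paths. At least $Cd\Lambda/2$ neurons in total remain free, and we form the groups from them arbitrarily.

Order each group by layer. A neuron in group $i$ keeps its incoming link from the path of input $i$, so its value is $\gamma\phi(w)u_i$. If we also keep its link towards output $j$, it contributes $Xu_i$, where $X=\gamma\gamma'v\phi(w)$.

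For fixed $i$ and $j$, these variables are independent and of the form (2). Lemma 1 selects links whose sum $\hat R_{ji}$ is within $\tau/d$ of $R_{ji}$ and whose partial sums are nonnegative. Different pairs $(i,j)$ select from disjoint sets of links, so the choices are compatible. They all succeed except with probability at most $4kd^3\tau^{-2}e^{-cs/2}\le\delta/2$. Since $u\ge0$, (S) shows that the output is $\hat Ru$. ∎

### B.2 Univariate tickets

*Proof of Theorem 4.* Put $\Delta=1/N$ and $x_j=j\Delta$. The assumptions give
$$
\kappa\Delta^2\le\tau,\qquad \tau N\le2\sqrt{\kappa\tau}\le1/20 .
$$

**Case $L\ge3$.** The piecewise linear interpolant of $f$ at the points $x_j$ has error at most $\kappa\Delta^2/8\le\tau$. Its slopes are nondecreasing and lie in $[-1,0]$. Hence it equals
$$
f(1)+\sum_{j=1}^N\alpha_j\,\phi(x_j-x)=\sum_{j=0}^N\phi(\beta_j-\alpha_jx),\qquad \alpha_j,\beta_j\in[0,1],
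$$
where $\alpha_0=0$, $\beta_0=f(1)$, and $\beta_j=\alpha_jx_j$ for $j\ge1$.

Build an input path and an output path. Distribute the $N+1$ terms evenly over layers $2,\dots,L-1$. Give each term one group in its own layer and two groups in the preceding layer.

A layer then holds at most $3\lceil(N+1)/(L-2)\rceil$ groups, and these fit. If $L-2\le N$, the ceiling is at most $3N/(L-2)$. Otherwise it equals one, and $L>\tau^{-1/2}$ gives $\Lambda\le3\log(L/\delta)$.

Consider a term $\phi(\beta-\alpha x)$. In its first group, pick a neuron whose link to the output path has weight in $[1,2]$, and keep this link. One exists except with probability at most $(8/9)^s$. The neuron contributes $\mu$ times its value, for some $\mu\in[1,4]$.

The neurons of the second group keep their biases, and those of the third keep their links from the input path. Their values are $\phi(b)$ and $\gamma\phi(w)x$. Their links to the picked neuron have not been inspected. Lemma 1, applied once with each sign in (2), therefore selects links that give the picked neuron the pre-activation $\hat\beta-\hat\alpha x$ with
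$$
|\hat\beta-\beta/\mu|,\ |\hat\alpha-\alpha/\mu|\le\tau/(N+1).
$$
Its contribution is nonnegative and within $8\tau/(N+1)$ of $\phi(\beta-\alpha x)$.

By (S), the output is within $9\tau$ of $f$. As $N+1\le1/\tau$, the probability that some term fails is at most $\tau^{-1}(8/9)^s+8\tau^{-5}e^{-cs/2}\le\delta/2$.

**Case $L=2$.** It suffices to approximate $f$ by the output pre-activation, because $f\ge0$ and applying $\phi$ cannot increase the error. As above, two groups provide an affine function $P_0$ whose value and slope at $0$ are within $\tau$ of those of $f$. This fails with probability at most $8\tau^{-2}e^{-cs/2}\le\delta/2$.

For $j=0,\dots,N-1$ we add one hinge,
$$
P_{j+1}(x)=P_j(x)+a\,\phi(x-\xi),\qquad \xi\in[x_j,\,x_j+\Delta/3].
$$
Write $e_j=P_j-f$. We accept any such hinge for which $|e_{j+1}(x_{j+1})|\le\tau$.

*The error stays small.* We claim that
$$
|e_j(x_j)|\le\tau,\qquad \Delta|e_j'(x_j)|\le9\tau. \tag{3}
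$$
This holds for $j=0$. Assume it for $j$, and put $D=\Delta e_j'(x_{j+1})$. On $[x_j,1]$ the function $P_j$ is affine, so $|e_j''|\le\tau/\Delta^2$ there. Taylor's formula gives
$$
|D|\le10\tau,\qquad |e_j(x_{j+1})-D|\le1.5\tau,\qquad |e_j|\le10.5\tau\ \text{ on }[x_j,x_{j+1}].
$$
An acceptable hinge thus satisfies
$$
a\,(x_{j+1}-\xi)=\rho-D\qquad\text{with }|\rho|\le2.5\tau. \tag{4}
$$
With $\theta=\Delta/(x_{j+1}-\xi)\in[1,3/2]$, we obtain
$$
\Delta|e_{j+1}'(x_{j+1})|=|D+\Delta a|=|(1-\theta)D+\theta\rho|\le5\tau+3.75\tau\le9\tau .
$$
This proves (3) for $j+1$. By (4), the hinge has absolute value at most $12.5\tau$ on $[x_j,x_{j+1}]$. Later hinges vanish there, so $|P_N-f|\le23\tau$ on $[0,1]$.

*Acceptable hinges exist.* For each $\xi$, the acceptable values of $a$ form an interval of length at least $2\tau N$. It lies in $[-1,1]$, since (4) gives $|a|\le19\tau N$.

Let $n\ge C\Lambda/(2\tau)$ be the number of neurons outside the two groups. Each offers the term $v\phi(wx+b)$. Call a neuron a *candidate* for step $j$ if $w\in[1/2,1]$ and $-b/w\in[x_j,x_j+\Delta/3]$. By (D), this has probability at least $\frac1{18}\cdot\frac{\Delta}{54}$. A candidate offers the hinge with $\xi=-b/w$ and $a=vw$, and no neuron is a candidate for two steps.

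Reveal all pairs $(w,b)$ first, and reveal the weight $v$ of a candidate only at its step. By (D), each candidate is then acceptable with conditional probability at least $2\tau N/9$, independently of the others. The number $M_j$ of candidates is binomial. Hence step $j$ is the first to fail with probability at most
$$
\mathbb E\Big(1-\frac{2\tau N}9\Big)^{M_j}\le\Big(1-\frac{2\tau N}{9}\cdot\frac{\Delta}{972}\Big)^n\le e^{-\tau n/4374}.
$$
The sum over the $N\le1/\tau$ steps is at most $\delta/2$. ∎

## C Existence of universal tickets

### C.1 Polynomial tickets

*Proof of Theorem 5.* Put $\tau=1/(1600K)$. Apply Theorem 4 to $h+25\tau$ with $\kappa=1$, Theorem 3 to $R$, and Theorem 4 to $g$ with $\kappa=t$, each with failure probability $\delta/3$. Since $t,k\le K$, their hypotheses hold under the stated widths. With probability at least $1-\delta$ we obtain all of $\hat h$, $\hat R$ and $\hat g$. Define
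$$
y_j=\sum_iR_{ji}h(x_i),\qquad \hat y_j=\sum_i\hat R_{ji}\hat h(x_i),\qquad F_j(x)=\hat g(\hat y_j).
$$
We have $0\le h\le\hat h\le h+50\tau\le1$, so the linear block receives nonnegative inputs and the subnetwork computes $F$.

The row sums of $R$ are at most one, so $|\hat y_j-y_j|\le51\tau$. In particular, $0\le\hat y_j\le\log2+51\tau\le1$. Since $g$ is 1-Lipschitz, (1) gives
$$
|tF_j(x)-b_j(x)|=t\,|\hat g(\hat y_j)-g(y_j)|\le76\,t\tau\le\frac{\epsilon}{km}.
$$
For $f=Ab+a\in\mathcal F(\mathcal B)$, it follows that $\|tAF(x)+a-f(x)\|_1\le\epsilon$. ∎

### C.2 The original width bounds

*Proof of Corollary 6.* Let $\delta'=1-(1-\delta)^{1/3}\le\delta$. For a convolutional block, BLMG require width
$$
C\,\frac{MQ}{\epsilon'}\,\ell\quad(L=2),\qquad C\,\frac{\max\{M,N\}}{L-2}\,\ell\quad(L\ge3),\qquad \ell=\log\Big(M\max\Big\{\frac J{\delta'},\frac{2(Q+M)}{\epsilon'}\Big\}\Big).
$$
Here $M=2$, and $J$ equals $N+1$ for $L=2$ and $L(N+2)-1$ otherwise. The other parameters are as follows.

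| Block | $Q$ | $\epsilon'$ | $N$ |
|---|---|---|---|
| Logarithm | $1$ | $1/(6K)$ | $1+\lceil\sqrt K\,\rceil$ |
| Exponential | $t\log2$ | $t/(6K)$ | $1+\lceil\sqrt{tK}/2\rceil$ |

In both rows $Q/\epsilon'\ge K$ and $J\ge L$, so $\ell\ge\Lambda/2$. Up to constants, these bounds therefore imply ours without the term $\log(L/\delta)$. If the block is not very deep, that term is dominated by the other one. If it is very deep, the term is supplied by the room for paths.

For the linear block, BLMG require width
$$
C\,\frac{qd}{L-1}\,\ell,\qquad \ell=\log\Big(q\max\Big\{\frac J{\delta'},\frac{6dkm}{\epsilon}\Big\}\Big),
$$
where $J=kd+1$ for $L=2$ and $J=2(k+d)(L-1)+kd+1$ otherwise. Again $J\ge L$.

We may apply Theorem 5 with $\min\{t,qd\}$ in place of $t$, since this still bounds the total degrees and only lowers our requirements. Then $dK\le(qdkm/\epsilon)^2$, so $\ell\ge\Lambda_d/3$. If $L\le q+1$, the printed bound gives the first term of our minimum. Otherwise, together with the room for paths, it gives the second. ∎
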